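# LOCAL SOLVABILITY AND CONDITIONING IN VARIATIONAL ANALYSIS: THE RADIUS OF OPENNESS IS NOT COMPUTABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radius theorems of Eckart–Young type tell how far a generalized equation can be perturbed before it loses a regularity property. We study this question for openness at a point, the property that nearby data admit nearby solutions. For polyhedral mappings with finite inverse images, we characterize its stability under Lipschitz perturbations by iterated graphical derivatives. Without finiteness, no criterion of that kind exists. For piecewise linear mappings of $\mathbb R^n$ into itself with rational data, for any fixed $n\ge7$, it is algorithmically undecidable whether the radius of openness is positive. The same holds for the optimality conditions of nonconvex quadratic programs over the nonnegative orthant, when only the objective is perturbed and the dimension is part of the input. Both results hold for mappings that are open and strongly subregular at the reference point.

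**Key Words.** Conditioning, openness at a point, semiregularity, radius theorems, graphical derivatives, quadratic programming, undecidability.

**AMS Subject Classification.** 49J53, 49K40, 90C31, 90C20, 03D35.

## 1 Introduction

Before asking how much the solution of a problem moves when the data change, one must know that a solution continues to exist. For a square linear system $Ax=y$, one number settles both matters. The norm $\|A^{-1}\|$ bounds the amplification of errors, and by the Eckart–Young theorem its reciprocal is the size of the smallest perturbation of $A$ that leaves some right side without a solution.

Dontchev and Rockafellar [5], continuing their work with Lewis [4], asked how much of this pattern survives for generalized equations $F(x)\ni y$. In finite dimensions it survives for metric regularity, strong regularity and strong subregularity. They contrasted these with three properties that can be destroyed by arbitrarily small perturbations: metric subregularity, openness at a point, and inner semicontinuity of the inverse at a point. Their final remarks suggest that the lack of a derivative calculus for this second group is no accident. They also raise the cases of constraint systems and of perturbations confined to an objective function.

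Much has since been learned. The radius of metric regularity is known in Asplund spaces [7], and radii of subregularity have been expressed or estimated through generalized derivatives [3], [8]. For openness at a point, now also called semiregularity, there are various necessary or sufficient conditions; see [2] and the recent paper [18]. The standard guarantees of its *stability* are metric regularity and a nonzero topological degree, the latter being a main tool for variational inequalities [10]. Neither is necessary.

We ask for a necessary and sufficient condition. This amounts to asking for the best possible theorem on the persistence of solutions. The answer has three parts.

1. For polyhedral mappings with finite inverse images, an exact condition exists. It is a finite recursion on graphical derivatives (Theorem 3.1), and it covers linear complementarity problems with nondegenerate matrices.
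2. For piecewise linear systems of $n\ge7$ equations in $n$ unknowns, no algorithm decides stability under Lipschitz perturbations (Theorem 4.1). In our examples the radius is either zero or at least a fixed positive constant, and one cannot tell which.
3. For nonconvex quadratic programs in arbitrarily many variables, no algorithm decides whether an isolated stationary point persists under small perturbations of the objective (Theorem 5.2). In our examples the radius is either zero or at least the reciprocal of the subregularity modulus.

Derivative criteria of the usual kind are decidable on such data, so the last two results exclude all of them. For openness at a point, the lack of a general calculus noted in [5] is thus a theorem.

The closest earlier result is due to Franek and Krčál [6], who study zeros of piecewise linear mappings under perturbations that are small in the *uniform* norm. They prove undecidability for certain systems with about twice as many unknowns as equations, and decidability for square systems. Our systems are square. The difficulty comes from the perturbation classes of variational analysis, which preserve fundamental groups that degree theory does not see.

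The undecidable problems we start from belong to topology: the word problem in knot groups [9], [12], and Novikov's construction of homology spheres [19]. Nabutovsky and Weinberger [15] proved a related undecidability theorem for knots. The relation between the removability of a critical point and the topology of its lower level set is classical; see King [13]. Our contribution is to turn these facts into statements about arbitrarily small Lipschitz perturbations of polyhedral problems.

Section 2 fixes the terminology. Section 3 gives the derivative criterion, Section 4 treats piecewise linear equations, and Section 5 treats quadratic programming.

## 2 Background in Openness at a Point

All spaces are Euclidean, with norm $|\cdot|$. We use the Lipschitz modulus $\operatorname{lip}$, the calmness modulus $\operatorname{clm}$ and the subregularity modulus $\operatorname{subreg}$ as in [5].

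**Definition 2.1** (openness and its radius). *Let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ and $\bar y\in F(\bar x)$. We call $F$ locally solvable at $\bar x$ for $\bar y$ if $F(U)$ is a neighborhood of $\bar y$ for every neighborhood $U$ of $\bar x$. We call it open there if, for some $\kappa$,*
$$d(\bar x,F^{-1}(y))\le\kappa|y-\bar y|\quad\text{for all $y$ near $\bar y$.}$$
*The radius of openness is*
$$\operatorname{rad}F(\bar x\,|\,\bar y)=\inf\big\{\operatorname{lip}G(\bar x)\ \big|\ G(\bar x)=0,\ F+G\text{ is not open at $\bar x$ for $\bar y$}\big\}.$$

Openness implies local solvability. In our theorems, stable instances retain openness and unstable instances lose even local solvability. The results therefore apply to both properties.

A mapping is *polyhedral* if its graph is a finite union of convex polyhedra, and *homogeneous* if its graph is a cone. The graphical derivative $DF(\bar x\,|\,\bar y)$ is the mapping whose graph is the tangent cone to $\operatorname{gph}F$ at $(\bar x,\bar y)$; see [17]. When $F$ is polyhedral, this cone, translated to $(\bar x,\bar y)$, coincides with $\operatorname{gph}F$ near that point.

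Let $H$ be homogeneous and polyhedral, with $H^{-1}(0)=\{0\}$. This is strong subregularity at $0$ for $0$. There is then $\kappa>0$ with $|x|\le\kappa|y|$ on $\operatorname{gph}H$, and the infimum of such $\kappa$ is $\operatorname{subreg}H(0\,|\,0)$. If $G$ has Lipschitz constant at most $1/(2\kappa)$, it follows that
$$H(x)+G(x)\ni0\quad\Longrightarrow\quad |G(x)|\le2|G(0)|,\quad |x|\le2\kappa|G(0)|. \tag{2.1}$$

**Definition 2.2** (robustness). *Such a mapping $H$ is robust if there is $\lambda>0$ such that $H(x)+G(x)\ni0$ has a solution for every $G:\mathbb R^n\to\mathbb R^m$ with Lipschitz constant at most $\lambda$.*

The value $G(0)$ is unrestricted here. Replacing $G$ by $tG(\cdot/t)$, with $t>0$, changes neither its Lipschitz constant nor the solvability of the inclusion. We call this *rescaling*.

**Proposition 2.3** (reduction to the derivative). *Let $F$ be polyhedral, and suppose $H=DF(\bar x\,|\,\bar y)$ satisfies $H^{-1}(0)=\{0\}$. If $H$ is robust with a constant $\lambda\le1/(2\kappa)$, then $\operatorname{rad}F(\bar x\,|\,\bar y)\ge\lambda$. If $H$ is not robust, there is $G$ with $G(\bar x)=0$ and $\operatorname{lip}G(\bar x)=0$ for which $F+G$ is not locally solvable at $\bar x$ for $\bar y$.*

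**Proof.** The assertions are local, so we may take $F=H$ and $(\bar x,\bar y)=(0,0)$. If $H$ is robust, $G(0)=0$ and $\operatorname{lip}G(0)<\lambda$, extend $G$ from a small ball to a $\lambda$-Lipschitz mapping on $\mathbb R^n$. Robustness and (2.1), applied to $G-y$, give openness.

Suppose $H$ is not robust. Take $\lambda_j\searrow0$ with $3\lambda_1\le\min\{1,1/(2\kappa)\}$. There are $\lambda_j$-Lipschitz mappings $g_j$ with $g_j(0)=0$, and vectors $y_j\ne0$, such that
$$y_j\notin H(x)+g_j(x)\quad\text{for all }x.$$
Put $R_j=2\kappa|y_j|$. Since $y_j\notin H(0)$ and the graph is closed, there is $r_j\in(0,R_j/2)$ such that $y_j-v\notin H(x)$ whenever $|x|,|v|\le2r_j$. By successive rescaling we can arrange $2R_{j+1}\le r_j$.

Let $\chi_j$ equal $1$ on $[2r_j,R_j]$, vanish outside $[r_j,2R_j]$, and be affine on the two remaining intervals. Set
$$G(x)=\sum_j\chi_j(|x|)g_j(x).$$
The summands are supported on nonoverlapping annuli, and the $j$th is $3\lambda_j$-Lipschitz. Hence $\operatorname{lip}G(0)=0$ and $|G(x)|\le|x|$.

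By (2.1), a solution of $H(x)+G(x)\ni y_j$ must have $|x|\le R_j$. There is none with $2r_j\le|x|\le R_j$, where $G=g_j$. There is none with $|x|\le2r_j$, by the choice of $r_j$. Since $y_j\to0$, local solvability fails. □

To make a statement about all derivative criteria, we need to say what one is. Call a condition on $F$ *elementary* if it can be written as a finite sentence using quantifiers over real variables, polynomial inequalities with rational coefficients, and membership in $\operatorname{gph}F$. Tangent and normal cones, graphical derivatives, coderivatives, their directional versions and finite iterates, and the regularity moduli can all be described in this language. By Tarski's theorem [1], every elementary condition is decidable for polyhedral mappings with rational data.

## 3 Iterated Graphical Derivatives

For a homogeneous polyhedral mapping $H$, let $L(H)$ be the largest subspace such that $\operatorname{gph}H+L(H)=\operatorname{gph}H$. Let $Y(H)$ be its projection onto $\mathbb R^m$.

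For $y\in H(x)$, the subspace $L(DH(x\,|\,y))$ contains both $L(H)$ and $(x,y)$. Therefore
$$\dim Y(DH(x\,|\,y))>\dim Y(H)\quad\text{when }y\notin Y(H). \tag{3.1}$$
If all inverse images under $H$ are finite, the same is true of each derivative, since the graphs coincide locally.

**Theorem 3.1** (derivative characterization of stable openness). *Let $H:\mathbb R^n\rightrightarrows\mathbb R^m$ be homogeneous and polyhedral, with all inverse images finite. Then $H$ is robust if and only if*
$$\text{for every }y\notin Y(H)\text{ there is }x\in H^{-1}(y)\text{ such that }DH(x\,|\,y)\text{ is robust.} \tag{3.2}$$

Condition (3.2) is vacuous when $Y(H)=\mathbb R^m$. By (3.1), the recursion ends within $m$ steps and so yields an elementary criterion. With Proposition 2.3, it decides whether $\operatorname{rad}F(\bar x\,|\,\bar y)>0$ for every polyhedral $F$ with finite inverse images.

**Proof.** Write $Y=Y(H)$, and let $\Pi$ be the orthogonal projection onto $Y$. Since $H^{-1}(0)=\{0\}$, we have $L(H)=\{(Sv,v)\mid v\in Y\}$ for a linear mapping $S$.

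Assume (3.2), and let $G$ have a small Lipschitz constant $\lambda$. The contraction principle gives $v\in Y$ with $v=-\Pi G(Sv)$. Because $H(x+Sv)=H(x)+v$, we may replace $G$ by $G(\cdot+Sv)+v$. We may thus assume that $y=-G(0)$ is orthogonal to $Y$. If $y=0$, then $x=0$ is a solution. Otherwise rescale so that $|y|=1$.

Fix a unit vector $y'\in Y^\perp$, and choose $x'$ such that $H'=DH(x'\,|\,y')$ is robust. The mapping $G'(u)=G(x'+u)+y'$ satisfies
$$|G'(0)|\le|y-y'|+\lambda|x'|.$$
If $\lambda$ and $|y-y'|$ are below a positive threshold depending on $y'$, then $H'(u)+G'(u)\ni0$ has a solution. By (2.1), this solution lies in the region where the translated graph of $H'$ agrees with that of $H$. Then $x'+u$ solves the original inclusion. A finite cover of the unit sphere of $Y^\perp$ gives one value of $\lambda$ that works for all $y$.

Conversely, suppose (3.2) fails at $y$. If $H^{-1}(y)$ is empty, the constant $G=-y$ shows that $H$ is not robust. Otherwise let $H^{-1}(y)=\{x_1,\dots,x_p\}$ and $H_i=DH(x_i\,|\,y)$.

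Choose $\rho>0$ so that the balls of radius $2\rho$ about the $x_i$ are disjoint, and so that $\operatorname{gph}H$ agrees with $(x_i,y)+\operatorname{gph}H_i$ within distance $2\rho$ of $(x_i,y)$. The graph of $H$ is closed and bounded sets have bounded inverse images. Hence there is $c\in(0,\rho)$ such that $d(y,H(x))\ge c$ whenever $\min_i|x-x_i|\ge\rho$.

Let $\lambda>0$ satisfy $3\lambda\rho<c$. Choose $\lambda$-Lipschitz mappings $G_i$ for which $H_i+G_i$ has no zero, rescaled so that $|G_i(0)|\le\lambda\rho$. Let $\chi$ equal $1$ on $[0,\rho]$, decrease affinely to $0$ at $2\rho$, and vanish thereafter. Then
$$G(x)=-y+\sum_i\chi(|x-x_i|)\,G_i(x-x_i)$$
is $4\lambda$-Lipschitz and satisfies $|G+y|<c$. A zero of $H+G$ would lie within $\rho$ of some $x_i$ and would give a zero of $H_i+G_i$. There is therefore none. As $\lambda$ can be arbitrarily small, $H$ is not robust. □

Consider the linear complementarity problem
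$$0\le x\perp Mx+q\ge0, \tag{3.3}$$
where all principal minors of $M$ are nonzero. At a solution $x$, put $\alpha=\{i\mid x_i>0\}$ and $\beta=\{i\mid x_i=(Mx+q)_i=0\}$. Define the *residual matrix* of that solution to be
$$M_{\beta\beta}-M_{\beta\alpha}M_{\alpha\alpha}^{-1}M_{\alpha\beta}.$$
Its principal minors are again nonzero. Call $M$ robust when $M+N_{\mathbb R^n_+}$ is robust, and count the empty matrix as robust.

**Corollary 3.2** (linear complementarity). *A matrix with nonzero principal minors is robust if and only if, for every $q\ne0$, problem (3.3) has a solution whose residual matrix is robust.*

**Proof.** For $H=M+N_{\mathbb R^n_+}$, inverse images are finite and $Y(H)=\{0\}$. The recursion (3.2) depends only on the graph and its projection onto the range space. It is unchanged when these are factored by $L$ and $Y$ respectively.

For the derivative at a solution of (3.3), $Y$ is spanned by the columns of $M$ indexed by $\alpha$ and the coordinate vectors indexed outside $\alpha\cup\beta$. Identify the quotient by $Y$ with $\mathbb R^\beta$ through $v\mapsto v_\beta-M_{\beta\alpha}M_{\alpha\alpha}^{-1}v_\alpha$. The factored derivative is then the complementarity mapping of the residual matrix. □

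Mere solvability of (3.3) for all $q$ is weaker. Kelly and Watson [11] showed that it can be destroyed by arbitrarily small changes of the matrix.

## 4 Piecewise Linear Equations

We now show that the finiteness assumption in Theorem 3.1 cannot be removed by refining the criterion. A sequence of instances is *computable* if an algorithm produces their rational data. A $C^\infty$ function is *flat* at a point if it vanishes there together with all its derivatives.

**Theorem 4.1** (undecidability for square systems). *For every $n\ge7$ there are constants $\kappa_0,\lambda_0>0$ and a computable sequence of continuous, homogeneous, piecewise linear mappings $f:\mathbb R^n\to\mathbb R^n$ with the following properties. Each $f$ is onto and satisfies $|z|\le\kappa_0|f(z)|$, so it is open and strongly subregular at $0$ for $0$. For each $f$, one of two alternatives holds:*

(a) $\operatorname{rad}f(0\,|\,0)\ge\lambda_0$;

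(b) *there is a $C^\infty$ mapping $G$, flat at $0$, such that $f+G$ is not locally solvable at $0$ for $0$.*

*No algorithm decides which alternative holds.*

We use one fact from topology: *there is a smoothly embedded $3$-sphere in $S^5$ whose complement has a fundamental group with unsolvable word problem.* This is in González-Acuña, Gordon and Simon [9], and rests on Kervaire's characterization of knot groups [12].

**Proof.** *Step 1: a knotted cone.* Triangulate this knot and extend its embedding homogeneously. We obtain an injective homogeneous mapping $k:\mathbb R^4\to\mathbb R^6$, linear on the cones of a finite simplicial fan. Put
$$I=k(\mathbb R^4),\qquad \Omega=\mathbb R^6\setminus I.$$
The set $\Omega$ is invariant under positive scaling, and $\pi_1(\Omega)$ is the knot group.

The pairs $(\xi-\xi',k(\xi)-k(\xi'))$ form a finite union of polyhedral cones, containing no $(u,0)$ with $u\neq0$. Thus $k^{-1}$ is Lipschitz on $I$. Extend it to a Lipschitz mapping $r:\mathbb R^6\to\mathbb R^4$.

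We may assume that $k$ has rational data. Indeed, a small displacement of the generators of the fan amounts to a homeomorphism of $\mathbb R^4$. A small displacement of their images replaces $k$ by $k+e$, where $e$ has a small Lipschitz constant. The homeomorphism $\mathrm{id}+e\circ r$ of $\mathbb R^6$ carries the old image onto the new one.

*Step 2: the mappings.* Fix finitely many polygonal loops in $\Omega$, with rational vertices and a common base point, that generate $\pi_1(\Omega)$. Let $\mu$ be one that is not contractible. Given a word $w$ in these generators, let
$$a_0,a_1,\dots,a_\ell=a_0$$
be the vertices of the polygon that traverses $\mu$, then $\mu^{-1}$, then $w$. It is contractible in $\Omega$ exactly when $w=1$. Its edges come from a fixed finite list. Hence there are $A,\delta>0$, independent of $w$, with $|a_i|\le A$ and
$$d(\alpha a_i+\beta a_{i+1},I)\ge\delta(\alpha+\beta)\quad\text{for }\alpha,\beta\ge0. \tag{4.1}$$

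Choose rational points $v_0,\dots,v_\ell=v_0$ in cyclic order on the boundary of $[-1,1]^2$, including its four corners. Each $x\in\mathbb R^2$ has the form $x=\alpha v_i+\beta v_{i+1}$, with $\alpha,\beta\ge0$ and $\alpha+\beta=\|x\|_\infty$. For $s\in\mathbb R^{n-6}$ put
$$\psi(x,s)=(\alpha-|s_1|)_+\,a_i+(\beta-|s_1|)_+\,a_{i+1},\qquad c(x)=\psi(x,0).$$
The mapping $\psi$ is continuous, homogeneous and piecewise linear, and it is $2A$-Lipschitz in $s$. Define
$$f(x,\xi,s)=\big(k(\xi)-\psi(x,s),\ s\big),\qquad (x,\xi,s)\in\mathbb R^2\times\mathbb R^4\times\mathbb R^{n-6}.$$

By (4.1), $|k(\xi)-\psi(x,s)|\ge\delta(\|x\|_\infty-2|s_1|)$. Thus $|s|$, then $|x|$, and finally $|\xi|=|r(k(\xi))|$ are bounded by fixed multiples of $|f(x,\xi,s)|$. This gives $\kappa_0$.

We will use the following observation twice. Suppose the polygon defining $c$ is not contractible, and $p:\mathbb R^2\to\mathbb R^6$ is continuous with
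$$|p(x)-c(x)|<\delta\|x\|_\infty\quad\text{for all sufficiently large }x. \tag{4.2}$$
Then $p$ takes a value in $I$. For on the boundary of a large square, the segments from $c(x)$ to $p(x)$ avoid $I$ by (4.1). The restriction of $p$ to that boundary is therefore not contractible in $\Omega$, so $p$ cannot map the whole square into $\Omega$.

For any fixed $s$, the range of $\psi(\cdot,s)$ is the whole cone over the polygon, and so contains the cone over $\mu$. Apply the observation to the polygon $\mu$ alone, with $p$ a translate of the corresponding mapping $c$. It shows that every translate of the cone over $\mu$ meets $I$. Thus $k(\xi)=y+\psi(x,s)$ is solvable for all $y$ and $s$, and $f$ is onto.

*Step 3: if $w\ne1$, then (a) holds.* Let $G=(G_1,G_2)$ be $\lambda$-Lipschitz on $\mathbb R^n$. For fixed $x$, consider the mapping $(p,s)\mapsto(p',s')$ of $\mathbb R^6\times\mathbb R^{n-6}$ given by
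$$s'=-G_2(x,r(p),s),\qquad p'=\psi(x,s')-G_1(x,r(p),s).$$
Its Lipschitz constant is at most $C\lambda$, where $C$ denotes constants independent of $w$, $x$ and $G$. For small $\lambda$ it has a unique fixed point $(p(x),s(x))$, which depends continuously on $x$.

Put $\gamma=|G(x,r(p(x)),s(x))|$. Then
$$|s(x)|\le\gamma,\qquad |p(x)-c(x)|\le(2A+1)\gamma.$$
Since $r(0)=0$ and $|c(x)|\le A\|x\|_\infty$, we also have
$$\gamma\le|G(0)|+C\lambda(\|x\|_\infty+\gamma).$$
Hence there is $\lambda_0\in(0,1/(2\kappa_0)]$, independent of $w$, such that $\lambda\le\lambda_0$ implies
$$|p(x)-c(x)|\le C|G(0)|+\tfrac12\delta\|x\|_\infty.$$
This gives (4.2), so $p(x)\in I$ for some $x$. With $\xi=r(p(x))$ we have $k(\xi)=p(x)$, and the fixed point equations say that $(f+G)(x,\xi,s(x))=0$. Thus $f$ is robust with constant $\lambda_0$, and Proposition 2.3 gives (a).

*Step 4: if $w=1$, then (b) holds.* A contraction of the polygon gives a continuous mapping $\varphi_0:\mathbb R^2\to\Omega$ equal to $c$ for $\|x\|_\infty\ge1$. Multiply it by a continuous cutoff, with values in $[0,1]$, that equals $1$ for $\|x\|_\infty\le3$ and $0$ for $\|x\|_\infty\ge4$. Call the result $\varphi_1$.

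Let $e_1$ be the first coordinate vector of $\mathbb R^{n-6}$. We claim that, for some $\delta'>0$,
$$d\big(\psi(x,e_1)+\varepsilon\varphi_1(x),\,I\big)\ge\varepsilon\delta'\quad\text{for all $x$ and all }\varepsilon\in(0,1]. \tag{4.3}$$
On the unit square, $\psi(x,e_1)=0$ and $\varphi_1$ has compact range in $\Omega$. Outside it, the vector in (4.3) is a nonnegative combination of two consecutive vertices. The sum of the coefficients is at least $\varepsilon\|x\|_\infty$ when $\|x\|_\infty\le3$, and at least $\|x\|_\infty-2$ otherwise. So (4.1) proves the claim.

Approximate $\varphi_1$ uniformly within $\delta'/2$ by a compactly supported $C^\infty$ mapping $\varphi$. Set
$$G(x,\xi,s)=\big(-s_1e^{-1/s_1}\varphi(x/s_1),\ 0\big)\quad\text{for }s_1>0,$$
and $G=0$ for $s_1\le0$. This mapping is $C^\infty$ and flat at $0$. For $t>0$, a solution of $f+G=(0,te_1)$ would satisfy
$$k(\xi)=t\big[\psi(x/t,e_1)+e^{-1/t}\varphi(x/t)\big].$$
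The right side lies in $\Omega$ by (4.3), so no solution exists. This is (b).

The mapping $f$ is computed from $w$. Deciding between (a) and (b) would therefore solve the word problem in $\pi_1(\Omega)$. □

Step 3 combines the contraction principle with a topological argument, and it applies where neither of the standard conditions does. The mapping $f$ is never metrically regular at the origin, since it has singular linear pieces. If $w$ lies in the commutator subgroup, the polygon has linking number zero with the knot, and the Brouwer degree of $f$ is zero. Solutions nevertheless persist whenever $w\ne1$.

**Corollary 4.2** (limits of radius formulas). *Fix $n\ge7$, and consider continuous homogeneous piecewise linear mappings $f:\mathbb R^n\to\mathbb R^n$ with rational data.*

(a) *No elementary condition is equivalent to $\operatorname{rad}f(0\,|\,0)>0$.*

(b) *No algorithm approximates $\operatorname{rad}f(0\,|\,0)$ within $\lambda_0/3$, even when all linear pieces of $f$ are nonsingular.*

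(c) *For every $D$, some $f$ has radius zero but remains open under all polynomial perturbations $G$ of degree at most $D$ with $G(0)=0$ and $\|DG(0)\|$ sufficiently small.*

**Proof.** Part (a) follows from Tarski's theorem.

For (b), take $f$ from Theorem 4.1, with $\lambda_0$ rational. Choose a rational $\varepsilon\in(0,\lambda_0/10)$ such that all pieces of $f+\varepsilon\,\mathrm{id}$ are nonsingular. The radius changes by at most $\varepsilon$. It is now at most $\lambda_0/10$ or at least $9\lambda_0/10$, and the stated approximation would distinguish these cases.

The stability property in (c) is elementary and holds whenever $w\ne1$. If it failed whenever $w=1$, it would decide the word problem. □

Part (c) contrasts with the finite-dimensional radius theorems of [4] and [5], where linear perturbations suffice.

The undecidability also passes to constraint systems with a linear constraint function and a nonconvex polyhedral ground set. Take $F(z,v)=\{v\}$ for $(z,v)\in\operatorname{gph}f$, and $F(z,v)=\emptyset$ elsewhere. Since $z\mapsto(z,f(z))$ is bi-Lipschitz, $F$ has positive radius exactly when $f$ does.

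## 5 Applications to Quadratic Programming

Let $Q$ be a symmetric $N\times N$ matrix, and put
$$q(z)=\tfrac12\langle z,Qz\rangle,\qquad C=\mathbb R^N_+,\qquad F(z)=Qz+N_C(z).$$
The variational inequality $F(z)+\nabla g(z)\ni y$ describes the stationary points of $q+g-\langle y,\cdot\rangle$ on $C$. Let $\operatorname{rad}_\nabla F(0\,|\,0)$ denote the radius in Definition 2.1 with $G$ restricted to gradients.

The following sufficient condition is a version of the deformation principle of critical point theory.

**Proposition 5.1** (persistence of stationary points). *Suppose $F^{-1}(0)=\{0\}$, and let $\kappa=\operatorname{subreg}F(0\,|\,0)$. If*
$$E=\{z\in C\mid q(z)<0\}$$
*contains a loop that is not contractible in $E$, then $\operatorname{rad}_\nabla F(0\,|\,0)\ge1/\kappa$.*

**Proof.** Let $g(0)=0$, $\nabla g(0)=0$ and $\operatorname{lip}\nabla g(0)<1/\kappa$. Multiply $g$ by a smooth radial cutoff $\chi$ of small support, equal to $1$ near $0$, with $r|\chi'(r)|$ uniformly small. We may then assume that $g$ is $C^1$ on $\mathbb R^N$ and $|\nabla g(z)|\le\lambda|z|$, where $\lambda<1/\kappa$.

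Every stationary point of $J=q+g-\langle y,\cdot\rangle$ on $C$ satisfies $|z|\le\kappa|y|/(1-\kappa\lambda)$. It suffices to show that one exists. Suppose there is none.

At each nonzero $z\in C$ there is a feasible unit direction $d$ with
$$\langle Qz,d\rangle=-d(0,F(z))\le-|z|/\kappa.$$
For $R$ large and $|z|\ge R$, both $q$ and $J$ have derivative at most $-1$ in this direction. On the compact set where $|z|\le R$, the quantity $d(0,\nabla J(z)+N_C(z))$ is bounded away from zero. So $J$ has feasible unit descent directions there too, with a uniform rate.

Near each point $z_0$, extend the chosen direction $d$ to the field $(z_0+\tau d-z)/\tau$, where $\tau>0$ and $z_0+\tau d\in C$. This field points from $z$ toward a point of $C$. A partition of unity gives a bounded, locally Lipschitz field whose forward flow preserves $C$. For some $\sigma>0$, this flow decreases $J$ at rate at least $\sigma$ everywhere, and decreases $q$ at rate at least $\sigma$ where $|z|\ge R$.

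The set $E_R=\{z\in C\mid q(z)\le-\|Q\|R^2\}$ lies outside the ball of radius $R$, so it is forward invariant. Dilate the given loop into $E_R$, and fill it by a continuous disk in the convex set $C$.

Under the flow, $J$ tends to $-\infty$ uniformly on this disk. After some time the disk therefore stays outside the ball, and after a further time $q$ is negative on all of it. Its boundary has remained in $E_R$ throughout. The loop is thus contractible in $E$, a contradiction. □

**Theorem 5.2** (undecidability for quadratic programs). *There is a computable sequence of symmetric rational matrices $Q$, of varying size, such that each $F=Q+N_C$ is open and strongly subregular at $0$ for $0$, and one of two alternatives holds:*

(a) $\operatorname{rad}_\nabla F(0\,|\,0)\ge1/\operatorname{subreg}F(0\,|\,0)$;

(b) *there is a $C^\infty$ function $g$, flat at $0$, such that $F+\nabla g$ is not locally solvable at $0$ for $0$.*

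*No algorithm decides which alternative holds.*

We use three classical facts.

- There is a computable sequence of triangulated homology $5$-spheres for which triviality of the fundamental group is undecidable (Novikov; see [19]).
- A compact contractible smooth manifold of dimension at least $6$ with simply connected boundary is diffeomorphic to a disk (Smale; see [14]).
- A smoothly embedded closed disk of full dimension in a sphere is ambiently isotopic to a hemisphere [16].

Let $S$ be the unit sphere of $\mathbb R^{12}$.

**Lemma 5.3** (an undecidable family of regions). *There is a computable sequence of rational polynomials $b$, with $0$ a regular value of $b|_S$, such that $B=\{u\in S\mid b(u)\le0\}$ is either a smooth closed disk or a connected set that is not simply connected. No algorithm decides which.*

**Proof.** Remove an open top-dimensional simplex from one of Novikov's homology spheres. The resulting complex $K$ is acyclic, so it is contractible exactly when it is simply connected. Embed it piecewise linearly in the $11$-sphere and take a smooth regular neighborhood $B$. Then $B$ is homotopy equivalent to $K$. By general position, $\partial B$ is connected and $\pi_1(\partial B)\to\pi_1(B)$ is an isomorphism.

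Approximating a defining function of $B$ in the $C^1$ norm shows that some rational polynomial defines a region with these properties, with $0$ a regular value. Such a polynomial can be found by search. Regularity of the value $0$ is decidable, and the pair $(B,\partial B)$ can be triangulated effectively [1]. A homotopy equivalence of finite complexes and an inverse to a homomorphism of finitely presented groups both have finite certificates. We can therefore enumerate polynomials and certificates until we succeed.

If $K$ is simply connected, $B$ is a disk by Smale's theorem. Otherwise $B$ is not simply connected. □

For such a polynomial, put $h_0(x)=|x|\,b(x/|x|)$. A function that is smooth away from the origin and homogeneous of degree one has no critical point there exactly when $0$ is a regular value of its restriction to $S$. In particular, $h_0$ has none.

**Lemma 5.4** (filling without critical points). *If $B$ is a disk, there is a $C^\infty$ function $h$ on $\mathbb R^{12}$ that has no critical points and equals $h_0$ for $|x|\ge1/2$.*

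**Proof.** Take an isotopy $\phi_\tau$ of $S$ from the identity to a diffeomorphism $\phi_1$ carrying $B$ onto $\{u_1\le0\}$. The functions $|x|\,(\phi_\tau(x/|x|))_1$ join the linear function $x_1$ to a function with the same sign as $h_0$ everywhere. Continue to $h_0$ by convex combinations. These have a common zero set on $S$, across which their normal derivatives have the same sign.

After reparametrization, we have a smooth path $H_\tau$, $0\le\tau\le1$, of homogeneous functions from $x_1$ to $h_0$. For some $c,c'>0$ it satisfies $|\nabla H_\tau(x)|\ge c$ and $|\partial_\tau H_\tau(x)|\le c'|x|$.

Choose a smooth function $\tau(r)$ with values in $[0,1]$, equal to $0$ near $0$ and to $1$ for $r\ge1/2$, such that $r|\tau'(r)|<c/c'$. Then $h(x)=H_{\tau(|x|)}(x)$ has the required properties. □

**Proof of Theorem 5.2.** *Step 1: a polytope adapted to $b$.* Take $b$ from Lemma 5.3, and a rational $b_0>0$ such that $b|_S$ has no critical value in $[-b_0,b_0]$.

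For a small rational $\gamma>0$, choose a finite set $\Theta$ of rational unit vectors that is $O(\gamma)$-dense in $S$ and on which $|b|\ge\gamma$. This is possible because $0$ is a regular value. Here and below, the implied constants depend only on $b$. Split $\Theta$ into $\Theta_+$ and $\Theta_-$ according to the sign of $b$, and put
$$P=\{x\mid \langle\theta,x\rangle\le1\text{ for }\theta\in\Theta_+,\quad \langle\theta,x\rangle\le1+\gamma^2\text{ for }\theta\in\Theta_-\}.$$

Density gives $|x|\le1+O(\gamma^2)$ on $P$. If $x\in P$, $\theta\in\Theta$ and $\langle\theta,x\rangle\ge1$, it follows that $|\theta-x/|x||=O(\gamma)$. Taylor's formula and Euler's identity then give
$$\langle\nabla h_0(x),\theta\rangle=b(\theta)+O(\gamma^2).$$
For small $\gamma$, therefore, $P$ is bounded and all such pairs $(x,\theta)$ satisfy
$$b(\theta)\,\langle\nabla h_0(x),\theta\rangle>0,\qquad |b(x/|x|)-b(\theta)|<b_0. \tag{5.1}$$
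These requirements are decidable by Tarski's theorem, so suitable $b_0$, $\gamma$ and $\Theta$ can be found by search.

Put $\Lambda=2/\gamma^4$ and
$$\Phi(x)=\Lambda\sum_{\theta\in\Theta_-}(\langle\theta,x\rangle-1)_+^2.$$
Note that $\Phi\ge2$ wherever a constraint of $P$ indexed by $\Theta_-$ is active. From (5.1) we obtain the following property.

(D) *If $x\in P$, $|x|\ge1$ and $\Phi(x)<2$, then $-\nabla h_0(x)$ is a feasible direction for $P$ at $x$. The derivative of $\Phi$ in this direction is nonnegative, and it is positive when $\Phi(x)>0$.*

For $|x|<1$, the point $x$ is interior to $P$ and $\Phi$ vanishes near it.

*Step 2: the quadratic program.* Use nonnegative variables $z=(\nu,t)$, with one $\nu_p$ for each vertex $p$ of $P$ and one $t_\theta$ for each $\theta\in\Theta_-$. Write $s=\sum_p\nu_p$ and $v=\sum_p\nu_pp$, and define
$$q(z)=\tfrac12s^2+\Lambda\sum_{\theta\in\Theta_-}\Big(\tfrac12t_\theta^2-t_\theta\big(\langle\theta,v\rangle-s\big)\Big).$$
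This is a rational quadratic form, computable from $b$.

Suppose a smooth function of $(v,s)$ is added to $q$. Stationarity in $t$ then forces $t_\theta=(\langle\theta,v\rangle-s)_+$. This is the minimizer of $q$ over $t\ge0$. When $s>0$, the point $x=v/s$ lies in $P$, and the minimum is
$$\tfrac12s^2\big(1-\Phi(x)\big). \tag{5.2}$$
The linear mapping $\nu\mapsto(v,s)$ takes the orthant onto the cone over $P\times\{1\}$. Consequently, at a stationary point with $s>0$, the reduced objective has derivative zero in $s$ at fixed $x$, and is stationary on $P$ in $x$ at fixed $s$.

For $q$ itself, these conditions would give $\Phi(x)=1$ with $x$ stationary for $-\Phi$ on $P$, contrary to (D). If $s=0$, then $\nu=0$ and $t=0$. Thus $F^{-1}(0)=\{0\}$, which is strong subregularity.

*Step 3: if $B$ is not simply connected, then (a) holds.* Let $z\in C$ and $q(z)<0$. Then $s>0$ and $\Phi(x)>1$ by (5.2), so $\langle\theta,x\rangle>1$ for some $\theta\in\Theta_-$. By (5.1), the mapping $z\mapsto x/|x|$ takes $E$ continuously into $\{u\in S\mid b(u)<b_0\}$.

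In the other direction, let $u\in S$ and $b(u)\le-b_0$. Let $x(u)$ be the point where the ray through $u$ meets the boundary of $P$. By (5.1), every constraint active there is indexed by $\Theta_-$. Hence $\Phi(x(u))\ge2$.

Triangulate $P$ using its vertices, let $\nu(u)$ be the barycentric coordinates of $x(u)$, and choose the minimizing $t$. This gives a continuous mapping from $\{u\in S\mid b(u)\le-b_0\}$ into $E$.

The composite of the two mappings is the inclusion $\{b\le-b_0\}\subset\{b<b_0\}$ in $S$. Since $[-b_0,b_0]$ contains no critical value, this inclusion is a homotopy equivalence, and both sets are homotopy equivalent to $B$. Therefore $E$ contains a noncontractible loop, and Proposition 5.1 gives (a).

*Step 4: if $B$ is a disk, then (b) holds.* Take $h$ from Lemma 5.4, and multiply it by a compactly supported smooth cutoff equal to $1$ near $P$. Set
$$g(z)=e^{-1/s}h(v/s)\quad\text{for }s>0,\qquad g(z)=0\quad\text{for }s\le0.$$
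This function is $C^\infty$ and flat at $0$. We show that there is $s_0>0$ such that, for every $\eta>0$, the function $q+g-\eta s$ has no stationary point in $C$ with $s\le s_0$.

If $s=0$, stationarity in $t$ gives $z=0$. The derivative in each $\nu_p$ is then $-\eta$, so this point is not stationary.

If $s>0$, the reduced objective is
$$\tfrac12s^2(1-\Phi(x))+e^{-1/s}h(x)-\eta s.$$
Stationarity in $s$ gives
$$\Phi(x)=1+s^{-3}e^{-1/s}h(x)-\eta/s.$$
Thus $\Phi(x)<2$ for $s\le s_0$, where $s_0$ is independent of $\eta$.

By (D) and the remark following it, $-\nabla h(x)$ is feasible for $P$ at $x$, and $\Phi$ has nonnegative derivative in that direction. The derivative of the reduced objective in that direction is therefore at most $-e^{-1/s}|\nabla h(x)|^2<0$. This contradicts stationarity in $x$.

The right sides $\eta\nabla s$ tend to $0$ with $\eta$, and none of them admits a solution with $s\le s_0$. This proves (b).

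By Lemma 5.3, the alternative is undecidable. Finally, openness of the unperturbed mapping $F$ is elementary, and it holds in case (a). Delete the matrices for which it fails. The remaining sequence is still computable, and the alternative on it is still undecidable. □

## 6 Final Remarks

For metric regularity, a derivative determines both the sensitivity of solutions and the radius of good behavior. For openness at a point, these two quantities separate completely. The modulus of a rational polyhedral mapping is computable by Tarski's theorem, while its radius in general is not. Theorem 3.1 shows that derivatives still decide whether the radius is positive when inverse images are finite. Corollary 4.2(b) shows that even there they cannot give its value.

These are statements about exact criteria valid for every instance. They leave room for sufficient conditions, and Step 3 of Theorem 4.1 supplies one that applies to mappings which have degree zero and are not metrically regular.

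Two questions are left open. We do not know the least dimension in which Theorem 4.1 holds. Nor do we know whether positivity of the radius is decidable for affine variational inequalities under *all* Lipschitz perturbations. Theorem 3.1 settles this when solution sets are finite, whereas Theorem 5.2 concerns gradient perturbations only.
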